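\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\calF{\mathcal{F}}
\def\calG{\mathcal{G}}
\def\calX{\mathcal{X}}
\def\calA{\mathcal{A}}
\def\one{\mathbf{1}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\numberwithin{equation}{section}

\begin{document}
\title{Non-asymptotic bounds for empirical processes and percentiles of jointly log-concave random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,\cdots,X_n$ be random vectors in $\RR^d$ whose joint law is log-concave. They may be dependent and non-identical. Let $\Lambda$ be the norm of their block correlation matrix, so that $\Lambda=1$ when they are uncorrelated. We prove that an average of arbitrary measurable $[0,1]$-valued functions of the individual $X_k$ has standard deviation $O(d\sqrt{\Lambda/n})$. We then prove that the rate $\sqrt{\Lambda/n}$ holds uniformly over every countable Vapnik--Chervonenkis class, with no logarithmic factor in $n$. The constants are polynomial in $d$ and in the VC dimension, and the tails have the form $e^{-c\sqrt u}$. For example, if $d$ is fixed and the $X_k$ are symmetric about the origin with scales $\sigma_k$ that are not too dispersed, then their Tukey median is $O_P\big(\sqrt{\Lambda n}\,(\sum_k\sigma_k^{-1})^{-1}\big)$. The bounds in terms of $\Lambda$ use the recent proof of the Kannan--Lov\'asz--Simonovits conjecture.
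\end{abstract}

\section{Introduction}\label{sec:intro}
Percentiles, depth regions, rank statistics and empirical risk minimizers are all analyzed by counting the observations that fall in given sets. See \cite{DG}, \cite{VW} and references therein. For independent observations, two inequalities do this work. By Hoeffding's inequality \cite{Hoe}, a single count has fluctuations $O_P(\sqrt n)$. By the inequality of Vapnik and Chervonenkis \cite{VC}, in the sharp form obtained by chaining \cite{VW},
\begin{equation}\label{eq:classical}
\sup_{f\in\calF}\Big|\frac1n\sum_{k=1}^n\big(f(X_k)-\EE f(X_k)\big)\Big|=O_P\big(n^{-1/2}\big)
\end{equation}
for every bounded, suitably measurable class $\calF$ of finite VC dimension.

Xia \cite{Xia} used Hoeffding's inequality to show that the median of independent $X_k\sim\mathcal N(0,\sigma_k^2)$ is $O_P\big(\sqrt n/\sum_k\sigma_k^{-1}\big)$ under a non-dispersion condition. Pointing to Lata\l a's bound \cite{Lat} for order statistics of log-concave vectors, he asked what remains true for dependent variables. Log-concave laws include all Gaussian laws and the uniform laws on all convex bodies. By the Kannan--Lov\'asz--Simonovits (KLS) conjecture, now a theorem \cite{BKL}, their covariance controls the fluctuations of every \emph{Lipschitz} function. Counts are not Lipschitz. Smoothing the indicator of a half-line at scale $h$ gives an error $h+(nh)^{-1/2}$, and hence the rate $n^{-1/3}$ that appears in the work of Bobkov and G\"otze \cite{BG}. For a general measurable set, smoothing gives no rate at all.

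An example shows that weak correlation can change counts substantially. Let $d\le n$, let $U_1,\cdots,U_n$ be uniform on $[0,1]^d$, and let $G$ be standard normal, all independent. Put
\begin{equation}\label{eq:example}
X_k=U_k+\frac{G}{\sqrt{nd}}\,(1,\cdots,1).
\end{equation}
The joint law is log-concave, and its covariance has all eigenvalues in $[\frac1{12},\frac{13}{12}]$. Given $G$, the number of $X_k$ outside $[0,1]^d$ is binomial with success probability $1-(1-|G|/\sqrt{nd})_+^d$. Its mean and its standard deviation are both of order $\sqrt{nd}$. For independent vectors with the same marginals, the standard deviation would be $O((nd)^{1/4})$. So the variance of a count is not controlled by the sum of the individual variances. Still, for fixed $d$ the fluctuation does not exceed order $\sqrt n$.

{\it Question: for jointly log-concave observations, is a bound on the correlations enough to guarantee (\ref{eq:classical}) for every VC class?}

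We prove that it is. Let $\Lambda\in[1,n]$ be the smallest number such that
\begin{equation}\label{eq:Lambda}
\Var\Big(\sum_{k=1}^n u_k\cdot X_k\Big)\le\Lambda\sum_{k=1}^n\Var(u_k\cdot X_k)\quad\textrm{for all }u_1,\cdots,u_n\in\RR^d.
\end{equation}
Theorem~\ref{thm:sum} shows that if $f_k$ is any measurable function with values in an interval of length $a_k$, then for $t\ge1$, with probability at least $1-e^{-t}$,
$$
\Big|\sum_{k=1}^n\big(f_k(X_k)-\EE f_k(X_k)\big)\Big|\le C\,t(t+d)\Big(\Lambda\sum_{k=1}^na_k^2\Big)^{1/2}.
$$
Theorem~\ref{thm:VC} shows that the supremum in (\ref{eq:classical}) is $O_P(\sqrt{\Lambda/n})$. The dependence on $n$ and $\Lambda$ is optimal. We do not claim optimal dependence on $t$, $d$ or the VC dimension.

The main tool is a family of vector fields that move one observation to a prescribed point, move all the others by a bounded total distance, and compress the joint law at a bounded rate. They allow an integration by parts that removes the derivative of $f_k$.

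In Section~\ref{sec:sum}, we construct these fields and prove the inequality for sums. In Section~\ref{sec:VC}, we refine it for functions with small integral and prove the uniform bound. Section~\ref{sec:app} treats percentiles, medians and $U$-statistics.

\section{Concentration inequality of bounded sums for log-concave distributions}\label{sec:sum}
Throughout, $X=(X_1,\cdots,X_n)$ has a log-concave law $\mu$ on $\RR^{nd}$, possibly supported on an affine subspace, and each $\Cov(X_k)$ is invertible. The letters $C,c$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$. We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms. Functions on $\RR^{nd}$ are treated as random variables under $\mu$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

We make two reductions. Theorems~\ref{thm:sum} and~\ref{thm:VC} are invariant under invertible affine maps of the individual $X_k$. We may therefore assume $\EE X_k=0$ and $\Cov(X_k)=I_d$, so that $\Cov(X)\preceq\Lambda I$. Next, let $X^\varepsilon=\sqrt{1-\varepsilon^2}X+\varepsilon G$ with $G$ an independent standard normal vector. It has the same properties. The density of $X_k^\varepsilon$ converges in $L^1$ as $\varepsilon\to0$, so Lusin's theorem gives $f(X_k^\varepsilon)\to f(X_k)$ in probability for every bounded measurable $f$. Bounds involving finitely many functions thus pass to the limit. In all lemmas we accordingly assume that the $X_k$ are standardized, that $\mu$ has density $e^{-\Phi}$ with $\Phi$ smooth and convex, and that $n\ge2$. The theorems are trivial for $n=1$.

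Let $L=\Delta-\nabla\Phi\cdot\nabla$, a self-adjoint operator on $L^2(\mu)$ with domain $D(L)$. Let $H^1$ be the space of functions that lie in $L^2(\mu)$ together with their weak gradient. We use the following known facts.

\begin{enumerate}
\item[(F1)] By \cite[Theorem 1.1]{BKL}, which builds on a criterion of Song and Zhang, $\Var(u)\le\kappa^2\EE|\nabla u|^2$ for $u\in H^1$, with $\kappa=C\sqrt\Lambda$. In particular $\kappa\ge1$ and $\Cov(X)\preceq\kappa^2I$. By the Gromov--Milman theorem \cite[Lemma 2.2]{BG}, $\PP(|u-\EE u|\ge\kappa t)\le6e^{-t}$ for $1$-Lipschitz $u$.
\item[(F2)] By the integrated Bochner formula \cite{BGL} and (F1), every $u\in D(L)$ satisfies $\|\nabla^2u\|_2\le\|Lu\|_2$ and $\|\nabla u\|_2\le\kappa\|Lu\|_2$.
\item[(F3)] Let $g$ be bounded and positive, and let $g_s=e^{sL}g$. Then $s|\nabla g_s|^2/g_s\le e^{sL}(g\log g)-g_s\log g_s$ \cite[Theorem 5.5.2]{BGL}. For $p\ge3$ and $q=p/(p-1)$, the semigroup is analytic and contractive on $L^q$ in the sector $|\arg s|<\pi/p$ \cite[Chapter III]{Ste}. By Cauchy's formula, $\|Lg_s\|_q\lesssim(p/s)\|g\|_q$.
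\item[(F4)] If $Y$ is log-concave in $\RR^m$ and $N$ is a seminorm, then $\|N(Y)\|_r\lesssim r\|N(Y)\|_2$ for $r\ge2$. If $\Cov(Y)$ is invertible, the density of $Y$ is at most $(Cm)^m\det\Cov(Y)^{-1/2}$. See \cite{BGVV}.
\item[(F5)] Let $\nu_0,\nu_1$ be probability densities with finite $r$-th moments, $r\ge2$. The Wasserstein distance $W_r(\nu_0,\nu_1)$ is attained by a unique map $T$. For $0<s<1$, the image of $\nu_0$ under $T_s=(1-s)\mathrm{id}+sT$ has a density $\nu_s$ with
$$
\nu_s(T_s(z))\le\nu_0(z)^{1-s}\nu_1(T(z))^s\quad\textrm{for $\nu_0$-almost every }z.
$$
This is McCann's displacement convexity. It follows from the Jacobian equation, because the approximate differential of $T$ has positive eigenvalues \cite[Theorems 6.2.4, 6.2.7 and the proof of Proposition 9.3.9]{AGS}.
\end{enumerate}

Fix an index $k$. Let $\rho$ be the density of $X_k$, let $Y\sim\rho$ be independent of $X$, and put $\ell(y)=\log(\max\rho/\rho(y))$. If $y_0$ is a mode of $\rho$, log-concavity gives $\EE e^{\ell(Y)/2}\le\int\rho(\frac{y+y_0}2)dy=2^d$. Hence $\|\ell(Y)\|_r\lesssim d+r$.

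\begin{lemma}\label{lem:field}
For every $r\ge2$ there is a measurable map $b:\RR^{nd}\times\RR^d\to\RR^{nd}$ such that the $k$-th block of $b(x,y)$ is $y-x_k$ and $\|b(X,Y)\|_r\lesssim\kappa(d+r)$. Moreover, for almost every $y$,
\begin{equation}\label{eq:admissible}
\EE\big[b(X,y)\cdot\nabla\psi(X)\big]\le\big(d+\ell(y)\big)\,\EE\psi(X)\quad\textrm{for all }\psi\in H^1\textrm{ with }\psi\ge0.
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:field}]
We first show that, for any probability measure $\nu$,
\begin{equation}\label{eq:Wr}
\nu\le e^a\mu\quad\Longrightarrow\quad W_r(\nu,\mu)\lesssim\kappa(a+r).
\end{equation}
Let $\varphi,\psi$ be bounded and continuous with $\varphi(x)-\psi(x')\le|x-x'|^r$. For $s\in(0,1)$, let $\varphi^*(s)$ be the upper $s$-quantile of $\varphi$ under $\nu$, and let $\psi_*(s)$ be the lower $s$-quantile of $\psi$ under $\mu$. The sets $\{\varphi\ge\varphi^*(s)\}$ and $\{\psi\le\psi_*(s)\}$ both have $\mu$-measure at least $se^{-a}$. By (F1), their distance is at most $C\kappa(1+a+\log\frac1s)$. Therefore
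$$
\int\varphi\,d\nu-\int\psi\,d\mu=\int_0^1(\varphi^*-\psi_*)\,ds\le\int_0^1\Big(C\kappa\big(1+a+\log\tfrac1s\big)\Big)^rds,
$$
and Kantorovich duality gives (\ref{eq:Wr}).

Write $x=(x_k,z)$ and $X=(X_k,Z)$. Let $\mu_y$ be the law of $Z$ given $X_k=y$, with density $e^{-\Phi(y,z)}/\rho(y)$. Let $T_{x_k,y}$ be the $W_r$-optimal map from $\mu_{x_k}$ to $\mu_y$. By uniqueness and stability of optimal plans, these maps can be taken jointly measurable. Define
$$
b(x,y)=\big(y-x_k,\ T_{x_k,y}(z)-z\big).
$$
Fix $y$ and $s\in(0,1)$. The first component of $X+sb(X,y)$ has density $(1-s)^{-d}\rho(x_k)$ at the point $y_s=(1-s)x_k+sy$. By (F5) and the convexity of $\Phi$, the conditional density of the second component is at most $e^{-\Phi(y_s,\cdot)}\rho(x_k)^{s-1}\rho(y)^{-s}$. Multiplying, we get
\begin{equation}\label{eq:compress}
\mathrm{Law}\big(X+sb(X,y)\big)\le(1-s)^{-d}e^{s\ell(y)}\mu.
\end{equation}

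Let $\bar\mu$ be the law of $Z$. Put $w(y)=W_r(\mu_y,\bar\mu)$ and $A=\|w(Y)\|_r\le2\|Z\|_r<\infty$. By the triangle inequality,
\begin{equation}\label{eq:vertical}
\|T_{X_k,y}(Z)-Z\|_r=\|W_r(\mu_{X_k},\mu_y)\|_r\le A+w(y).
\end{equation}
The vector $T_{X_k,y}(Z)$ has law $\mu_y$, and its $L^r$ distance from the second component of $X+\frac34b(X,y)$ is at most $\frac14(A+w(y))$. So (\ref{eq:Wr}) and (\ref{eq:compress}) give
$$
w(y)\le\tfrac14\big(A+w(y)\big)+C\kappa\big(d+\ell(y)+r\big).
$$
Taking $L^r$ norms in $y$ yields $A\lesssim\kappa(d+r)$. Also $\|Y-X_k\|_r\lesssim\sqrt d+\kappa r$ by (F1). Together with (\ref{eq:vertical}), this proves the moment bound.

Finally, integrate a nonnegative $\psi\in C_c^\infty$ against (\ref{eq:compress}) and differentiate at $s=0$. This gives (\ref{eq:admissible}) for such $\psi$. It extends by density to all nonnegative $\psi\in H^1$, since $b(\cdot,y)\in L^2(\mu)$ for almost every $y$.
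\end{proof}

We call $f$ a \emph{test function} if $f\in C_c^\infty(\RR^d)$ and $0\le f\le1$. Applying (\ref{eq:admissible}) to $f(x_k)$ and to $1-f(x_k)$, and averaging over $y\sim\rho$, we get
\begin{equation}\label{eq:dilation}
\big|\EE[\nabla f(X_k)\cdot X_k]\big|\lesssim d.
\end{equation}
For a scalar or vector function $v$ on $\RR^{nd}$, define the pointwise quantity
$$
[v]=\kappa^{-1}|v|+|\nabla v|.
$$
The next lemma is the integration by parts. Its function $\chi$ will be needed only in Section~\ref{sec:VC}.

\begin{lemma}\label{lem:ibp}
For every $r\ge2$ and every $k$, there is a function $B_k\ge0$ on $\RR^{nd}$ with $\|B_k\|_r\lesssim\kappa(d+r)$ and the following property. If $f$ is a test function, and $\theta:\RR^{nd}\to\RR^d$ and $\chi:\RR^{nd}\to[0,\infty)$ belong to $H^1$, then
$$
\EE\big[\nabla f(X_k)\cdot(\theta-\chi X_k)\big]\le C\,\EE\Big[\Big(f(X_k)+\min\Big\{1,\frac{|\theta|^2}{\chi^2}\Big\}\Big)B_k\big([\theta]+[\chi]\big)\Big].
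$$
The minimum is read as $1$ where $\chi=0$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:ibp}]
Fix $y$ and let $h=\theta\cdot y+\chi$. The function $\psi=(f(x_k)-\one_{h<0})h$ is nonnegative and belongs to $H^1$. Its gradient is $h\nabla_x f(x_k)+(f(x_k)-\one_{h<0})\nabla h$. By (\ref{eq:admissible}),
$$
\EE\big[h\,\nabla f(X_k)\cdot(y-X_k)\big]\le\EE\Big[\big(f(X_k)+\one_{h<0}\big)\,\beta(X,y)\,[h]\Big],
$$
where $\beta(x,y)=\kappa(d+\ell(y))+|b(x,y)|$.

Now average over $y\sim\rho$. Since $\rho$ has mean zero and identity covariance, the average of $h\,(y-x_k)$ is $\theta-\chi x_k$. This gives the required left side. On the right, apply H\"older's inequality in $y$ with exponents $(4,2,4)$, and set $B_k(x)=\|\beta(x,Y)\|_2$. By (F4), the $L^4(\rho)$ norm of $[h]$ is at most $C([\theta]+[\chi])$. By (F4) and Markov's inequality, $\rho\{y:h<0\}\lesssim\min\{1,|\theta|^8/\chi^8\}$. This proves the inequality. The bound on $\|B_k\|_r$ follows from Lemma~\ref{lem:field} and Jensen's inequality.
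\end{proof}

We also need (F2) in $L^q$ for $q$ close to $1$. The proof uses partial balayage \cite{GS} in place of a Calder\'on--Zygmund decomposition. This way of obtaining dimension-free weak type bounds appears in \cite{OSS} for Euclidean Riesz transforms.

\begin{lemma}\label{lem:CZ}
If $p\ge3$, $q=p/(p-1)$ and $u\in D(L)$, then $\|[\nabla u]\|_q\lesssim p\|Lu\|_q$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:CZ}]
The operator $\mathcal Tg=[\nabla(-L)^{-1}(g-\EE g)]$ is sublinear, and $\|\mathcal Tg\|_2\le2\|g\|_2$ by (F2). By the Marcinkiewicz interpolation theorem, it suffices to prove $\mu(\mathcal Tg>a)\le5\EE g/a$ for nonnegative $g\in L^2(\mu)$. We may assume $0<\EE g<a$.

The set $\mathcal C=\{h:0\le h\le a,\ \EE h=\EE g\}$ is convex and weakly compact in $L^2(\mu)$. Let $h$ minimize $\EE[(g-h)(-L)^{-1}(g-h)]$ over $\mathcal C$, and put $v=(-L)^{-1}(g-h)$. The first order condition says that $h$ maximizes $\EE[vh']$ over $h'\in\mathcal C$. Hence there is a number $v_0$ such that $h=a$ on $\{v>v_0\}$ and $h=0$ on $\{v<v_0\}$. For $w=(v_0-v)_+$,
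$$
\EE|\nabla w|^2=-\EE[\nabla w\cdot\nabla v]=-\EE[w(g-h)]=-\EE[wg]\le0.
$$
So $w$ is constant, and the constant is zero because $\EE h>0$. Therefore $\mu(v\ne v_0)\le\mu(h=a)\le\EE g/a$.

Both $\nabla v$ and $\nabla^2v$ vanish almost everywhere on $\{v=v_0\}$, so $\mathcal Tg=\mathcal Th$ there. We conclude with $\mu(\mathcal Th>a)\le4\EE h^2/a^2\le4\EE g/a$.
\end{proof}

Tail bounds will be obtained in a dual form. Let $\calG_p=\{g:\frac12\le g\le e^p,\ \EE g=1\}$. Every $g\in\calG_p$ satisfies $\|g\|_q\le e$ for $q=p/(p-1)$. For bounded $S$,
\begin{equation}\label{eq:dual}
\sup_{g\in\calG_p}\big|\EE[(g-1)S]\big|\le R\quad\Longrightarrow\quad\PP\big(|S-\EE S|>2R\big)\le2e^{-p}.
\end{equation}
Indeed, if $E=\{\pm(S-\EE S)>2R\}$ had measure at least $e^{-p}$, then $g=\frac12(1+\one_E/\mu(E))$ would violate the hypothesis.

\begin{theorem}\label{thm:sum}
Let $X_1,\cdots,X_n\in\RR^d$ be jointly log-concave, with $\Lambda$ as in (\ref{eq:Lambda}). Let $f_k$ be measurable with values in an interval of length $a_k$. Put $S=\sum_kf_k(X_k)$ and $|a|^2=\sum_ka_k^2$. Then, for all $t\ge1$,
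$$
\PP\Big(|S-\EE S|>C\sqrt\Lambda\;t(t+d)\,|a|\Big)\le e^{-t}.
$$
Consequently $\|S-\EE S\|_p\lesssim\sqrt\Lambda\,p(p+d)|a|$ for all $p\ge1$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:sum}]
After subtracting constants, rescaling and approximating, we may write $S=\sum_ka_kf_k(X_k)$ with test functions $f_k$. Let $p=t+2$, $q=p/(p-1)$ and $g\in\calG_p$. Put $\theta=(\theta_1,\cdots,\theta_n)=\nabla(-L)^{-1}(g-1)$. Then
$$
\EE[(g-1)S]=\EE[\nabla S\cdot\theta]=\sum_ka_k\EE[\nabla f_k(X_k)\cdot\theta_k].
$$
Apply Lemma~\ref{lem:ibp} to $\pm\theta_k$, with $\chi=0$ and $r=p$. Since $\sum_k[\theta_k]^2\le2[\theta]^2$, we get
$$
\big|\EE[(g-1)S]\big|\lesssim\EE\sum_ka_kB_k[\theta_k]\lesssim\Big\|\Big(\sum_ka_k^2B_k^2\Big)^{1/2}\Big\|_p\,\|[\theta]\|_q\lesssim\kappa(d+p)|a|\cdot p.
$$
The last step uses Minkowski's inequality and Lemma~\ref{lem:CZ}. The tail bound follows from (\ref{eq:dual}), and integrating it gives the moment bound.
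\end{proof}

\begin{remark}\label{rmk:sharp}
The factor $\sqrt\Lambda$ is necessary: take $n/\Lambda$ independent normal variables and repeat each $\Lambda$ times. Example (\ref{eq:example}) shows that a factor $\sqrt d$ is necessary. Gaussian tails are impossible. To see this, let $X_k=G_k+E/\sqrt n$ with independent standard normal $G_k$ and standard exponential $E$, so that $\Lambda\le2$. For $C\le t\le\sqrt n$, conditioning on $E\ge t$ shows that $\#\{k:X_k>0\}$ exceeds its mean by $ct\sqrt n$ with probability at least $e^{-t}/2$. Finally, log-concavity cannot be dropped. If $\xi$ is uniform on $\{1,2\}$ and independent of the $G_k$, the variables $\xi G_k$ are uncorrelated, but the number of them in $[-1,1]$ has standard deviation of order $n$.
\end{remark}

\begin{remark}
Testing against $\nabla L^{-1}g$ and applying Bochner's formula is the $H^{-1}$ method of Klartag \cite{Kla09}. Lemmas~\ref{lem:field} and~\ref{lem:ibp} are what make it apply to functions with no regularity. The KLS theorem enters only through the value of $\kappa$. Without it, Theorems~\ref{thm:sum} and~\ref{thm:VC} hold with $\Lambda$ replaced by the Poincar\'e constant of the standardized vector, which is $O(\Lambda\log(2nd))$ by \cite{Kla23}.
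\end{remark}

\section{Uniform bounds for general Vapnik--Chervonenkis classes}\label{sec:VC}
We allow the functions to depend on the index of the observation. Let $\calX=\{1,\cdots,n\}\times\RR^d$. For a function $f$ on $\calX$, write $f_k=f(k,\cdot)$ and
$$
P_nf=\frac1n\sum_{k=1}^nf_k(X_k),\qquad Pf=\EE P_nf.
$$

\begin{definition}[\it VC type class]\label{def:VC}
Let $V\ge1$ be an integer. A class $\calF$ of measurable functions $\calX\to[0,1]$ has index $V$ if, for every probability measure $Q$ on $\calX$ and every $\delta\in(0,1]$, any subset of $\calF$ whose pairwise $L^1(Q)$ distances exceed $\delta$ has at most $(2/\delta)^V$ elements.
\end{definition}

Such a class contains a $\delta$-net in $L^1(Q)$ of at most that size. By Haussler's theorem \cite{Hau}, a class of sets of VC dimension $v\ge1$, or of functions of pseudo-dimension $v$, has index $V\lesssim v$.

The classical proof of (\ref{eq:classical}) needs two repairs. First, chaining requires that functions with small mean have small fluctuations, and (\ref{eq:example}) shows that this is false. Second, symmetrization is not available to reduce $\calF$ to a finite class.

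For the first repair, we measure smallness by a law that gives extra weight to the region swept out by a slight dilation of the $X_k$. The proof dilates $f$ while the density $g$ evolves under the heat flow. The dilation is faster than the flow in all but a small fraction of the blocks, which makes the minimum in Lemma~\ref{lem:ibp} small on average.

\begin{lemma}\label{lem:local}
Let $\kappa/\sqrt n\le\delta\le1$ and $p\ge\max\{3,d,\log\frac1\delta\}$. There is a probability measure $\lambda$ on $\calX$, depending only on $\mu,\kappa,\delta,p$, such that every measurable $f:\calX\to[0,1]$ with $\lambda f\le\delta$ satisfies
$$
\PP\Big(|P_nf-Pf|>C\frac{\kappa}{\sqrt n}\,p^5\delta^{1/6}\Big)\le2e^{-p}.
$$
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:local}]
{\it Step 1: the measure $\lambda$.} Put $q=p/(p-1)$ and
$$
K=\delta^{-1/3},\quad s_0=\frac{\kappa^2\delta^2e^{-2p}}{8p},\quad s_1=2\kappa^2p,\quad\alpha(s)=\int_{s_0}^sK\sqrt{\frac{2p}{n\tau}}\,d\tau,\quad\alpha_1=\alpha(s_1).
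$$
Then $\log(s_1/s_0)\lesssim p$ and $\alpha_1\le4pK\kappa/\sqrt n\le4p\delta^{2/3}$.

Let $P^\alpha$ be the law of $(I,e^\alpha X_I)$, where $I$ is an independent uniform index. Integrating (\ref{eq:dilation}) over dilations shows that $|P^\alpha-P|$ has mass at most $Cd|\alpha|$. Hence the measure
$$
P+\frac{|P^{\alpha_1}-P|+|P^{-\alpha_1}-P|}{d\alpha_1}
$$
has mass between $1$ and $C$. Let $\lambda$ be its normalization. By approximation in $L^1(\lambda)$, it suffices to treat test functions $f_k$ with $\lambda f\le2\delta$.

Put $f_k^\alpha(y)=f_k(e^\alpha y)$ and $S_\alpha=\sum_kf_k^\alpha(X_k)$. The definition of $\lambda$ gives $Pf\lesssim\delta$ and
\begin{equation}\label{eq:ends}
|\EE S_{\pm\alpha_1}-\EE S_0|\lesssim nd\alpha_1\delta\lesssim\kappa\sqrt n\,p^2\delta^{2/3}.
\end{equation}
For $|\alpha|\le\alpha_1$, Theorem~\ref{thm:sum} gives
\begin{equation}\label{eq:count}
\|S_\alpha/n\|_{2p}\lesssim\delta+d\alpha_1+p^2\kappa/\sqrt n\lesssim p^2\delta^{2/3}.
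\end{equation}

{\it Step 2: summing Lemma~\ref{lem:ibp}.} Let $|\alpha|\le\alpha_1$. Suppose that $\theta=(\theta_1,\cdots,\theta_n)$ and $\zeta>0$ belong to $H^1$, with $|\theta|\le\zeta$ pointwise. Put $\chi=K\zeta/\sqrt n$. We claim that
\begin{equation}\label{eq:summed}
\sum_k\EE\big[\nabla f_k^\alpha(X_k)\cdot(\theta_k-\chi X_k)\big]\le C\kappa\sqrt n\,\delta^{1/6}\Big(p^{3/2}\|[\theta]\|_q+p^{5/2}\|[\zeta]\|_q\Big).
\end{equation}
Take $B_k$ from Lemma~\ref{lem:ibp} with $r=2p$, and put $B=(n^{-1}\sum_kB_k^4)^{1/4}$. Then $\|B\|_{2p}\lesssim\kappa p$. The weights $\varphi_k=f_k^\alpha(X_k)+\min\{1,|\theta_k|^2/\chi^2\}$ lie in $[0,2]$, and their average is at most $\varphi=S_\alpha/n+K^{-2}$. By (\ref{eq:count}), $\|\varphi\|_{2p}\lesssim p^2\delta^{2/3}$. H\"older's inequality in $k$ gives
$$
\sum_k\varphi_kB_k\big([\theta_k]+[\chi]\big)\lesssim\sqrt n\,B\Big(\varphi^{1/4}[\theta]+K\varphi^{3/4}[\zeta]\Big).
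$$
Take expectations and use H\"older's inequality with exponents $(2p,2p,q)$. Since $K\delta^{1/2}=\delta^{1/6}$, this proves (\ref{eq:summed}).

Now fix $g\in\calG_p$ and let $g_s=e^{sL}g$, so that $g_s\in\calG_p$. By (F3) and Lemma~\ref{lem:CZ},
\begin{equation}\label{eq:heat}
|\nabla g_s|\le\sqrt{2p/s}\;g_s\quad\textrm{and}\quad\|[\nabla g_s]\|_q\lesssim p^2/s.
\end{equation}

{\it Step 3: times below $s_0$.} Let $u=\int_0^{s_0}g_s\,ds$, so that $-Lu=g-g_{s_0}$. By (\ref{eq:heat}), $|\nabla u|\le e^p\sqrt{8ps_0}=\kappa\delta$. By Lemma~\ref{lem:CZ}, $\|[\nabla u]\|_q\lesssim p$. Apply (\ref{eq:summed}) with $\alpha=0$, $\theta=\pm\nabla u$ and the constant $\zeta=\kappa\delta$. By (\ref{eq:dilation}), the terms containing $\chi X_k$ contribute at most $Cnd\chi\lesssim\kappa\sqrt n\,p\delta^{2/3}$. Therefore
\begin{equation}\label{eq:short}
\big|\EE[(g-g_{s_0})S_0]\big|=\big|\EE[\nabla S_0\cdot\nabla u]\big|\lesssim\kappa\sqrt n\,p^{5/2}\delta^{1/6}.
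\end{equation}

{\it Step 4: times between $s_0$ and $s_1$.} Let $\Gamma_\pm(s)=\EE[g_sS_{\pm\alpha(s)}]$, and write $\nabla_k$ for the gradient in the $k$-th block. Differentiating,
$$
\mp\Gamma_\pm'(s)=\sum_k\EE\Big[\nabla f_k^{\pm\alpha(s)}(X_k)\cdot\big(\pm\nabla_kg_s-\alpha'(s)g_sX_k\big)\Big].
$$
This is the left side of (\ref{eq:summed}) with $\theta=\pm\nabla g_s$ and $\zeta=\sqrt{2p/s}\,g_s$. By (\ref{eq:heat}), $|\theta|\le\zeta$. Since $\kappa^{-1}\le\sqrt{2p/s}$ for $s\le s_1$, we also have $[\zeta]\le4pg_s/s$. Hence $\mp\Gamma_\pm'(s)\le C\kappa\sqrt n\,\delta^{1/6}p^{7/2}/s$. Integrating over $[s_0,s_1]$ and using $\alpha(s_0)=0$, we get
\begin{equation}\label{eq:middle}
\Gamma_-(s_1)-C\kappa\sqrt n\,p^{9/2}\delta^{1/6}\le\EE[g_{s_0}S_0]\le\Gamma_+(s_1)+C\kappa\sqrt n\,p^{9/2}\delta^{1/6}.
\end{equation}

{\it Step 5: conclusion.} By (F1), $\|g_{s_1}-1\|_2\le e^{-2p}e^{p/2}\le\delta$. The Cauchy--Schwarz inequality and Theorem~\ref{thm:sum} give $|\Gamma_\pm(s_1)-\EE S_{\pm\alpha_1}|\lesssim\kappa\sqrt n\,d\delta$. Combining this with (\ref{eq:ends}), (\ref{eq:short}) and (\ref{eq:middle}), we obtain $|\EE[(g-1)S_0]|\lesssim\kappa\sqrt n\,p^5\delta^{1/6}$. The lemma follows from (\ref{eq:dual}).
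\end{proof}

For the second repair, we apply the double sampling argument of \cite{VC} to an auxiliary independent sample. We then transfer the conclusion to short subsequences of $X$ that have a bounded joint density.

\begin{lemma}\label{lem:finest}
Let $\calF$ be a finite class of index $V$, let $t\ge1$, and let $\kappa/\sqrt n\le\delta\le1/(24Vd)$. There are a probability measure $Q$ on $\calX$ and a number $\eta\in(0,\delta]$, with $\log\frac1\eta\lesssim t+Vd\log\frac1\delta$, such that with probability at least $1-e^{-t}$,
$$
P_n|f-f'|\le\delta\quad\textrm{for all }f,f'\in\calF\textrm{ with }Q|f-f'|\le\eta.
$$
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:finest}]
Put $m=2V+1$. Let $R\ge1$ and an integer $M\ge m$ be chosen below. Let $Q$ be uniform on $\{1,\cdots,n\}\times[-R,R]^d$, and let $\eta=\delta/(8M)$. Let $\mathcal H$ be the set of functions $h=|f-f'|$ with $f,f'\in\calF$ and $Qh\le\eta$. Let $\calA\subset\calX^m$ be the set of tuples such that some $h\in\mathcal H$ is at least $\delta/2$ at all $m$ points.

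Draw $M$ independent points from $Q$. Call an $m$-subset of $\{1,\cdots,M\}$ \emph{isolated} if some $h\in\mathcal H$ is at least $\delta/2$ at its points and less than $\delta/4$ at the other points. By Markov's inequality, $\{1,\cdots,m\}$ is isolated with probability at least $(1-4M\eta/\delta)Q^m(\calA)=Q^m(\calA)/2$.

On the other hand, take a $\delta/(16M)$-net of $\calF$ for the empirical measure of the $M$ points. It approximates each function within $\delta/16$ at every one of these points. Each isolated subset thus has the form $\{|\tilde f-\tilde f'|\ge3\delta/8\}$ with $\tilde f,\tilde f'$ in the net, so there are at most $(32M/\delta)^{2V}$ of them. By exchangeability,
\begin{equation}\label{eq:QA}
Q^m(\calA)\le2\Big(\frac{32M}\delta\Big)^{2V}\binom Mm^{-1}\le\frac2M\Big(\frac{32m}\delta\Big)^m.
\end{equation}

Call a tuple of indices $(k_1,\cdots,k_m)$ \emph{good} if, for each $l$, the residual of the linear regression of $X_{k_l}$ on $X_{k_1},\cdots,X_{k_{l-1}}$ has covariance at least $I_d/2$. For a good tuple, the covariance of $(X_{k_1},\cdots,X_{k_m})$ has determinant at least $2^{-md}$. By (F4), its density is at most $(Cmd)^{md}$.

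Given $k_1,\cdots,k_{l-1}$, let $\{\xi_a\}$ be an orthonormal basis of the span in $L^2(\mu)$ of the coordinates of these blocks. It has at most $md$ elements. An index $k$ fails as a choice of $k_l$ only if $\sum_a|\EE\xi_aX_k|^2>1/2$. Since $\sum_k|\EE\xi_aX_k|^2\le\kappa^2$ for each $a$, at most $2\kappa^2md\le6Vd\delta^2n\le\delta n/4$ indices fail.

Suppose that $P_nh>\delta$ for some $h\in\mathcal H$. Then $h(k,X_k)\ge\delta/2$ for at least $\delta n/2$ indices. Choosing among them one at a time, we find at least $(\delta n/4)^m$ good tuples with $((k_l,X_{k_l}))_{l\le m}\in\calA$. By (F4), each scalar coordinate leaves $[-R,R]$ with probability at most $Ce^{-cR}$. Markov's inequality for the number of these tuples now gives
$$
\PP\Big(\max_{h\in\mathcal H}P_nh>\delta\Big)\le\Big(\frac4\delta\Big)^m\Big(Cmd\,e^{-cR}+(CmdR)^{md}Q^m(\calA)\Big).
$$
Recall that $md\le1/\delta$. The choice $R=C'(t+m\log\frac1\delta)$, with $C'$ large, makes the first contribution at most $e^{-t}/2$. By (\ref{eq:QA}) and the inequality $md\log t\le md\log(md)+t$, the second is at most $e^{-t}/2$ for some $M$ with $\log M\lesssim t+Vd\log\frac1\delta$.
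\end{proof}

\begin{theorem}\label{thm:VC}
Let $X_1,\cdots,X_n\in\RR^d$ be jointly log-concave, with $\Lambda$ as in (\ref{eq:Lambda}). Let $\calF$ be a countable class of index $V$. Then, for all $t\ge1$, with probability at least $1-e^{-t}$,
$$
\sup_{f\in\calF}|P_nf-Pf|\le C\,V^2\big(t+Vd\log(2Vd)\big)^2\sqrt{\frac\Lambda n}.
$$
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:VC}]
We may assume that $\calF$ is finite, so the reductions of Section~\ref{sec:sum} apply. It also suffices to obtain failure probability $Ce^{-t}$. Put $\varepsilon=\kappa/\sqrt n$ and $H=V(t+Vd\log(2Vd))$. We must bound the supremum by $C\varepsilon H^2$. This is trivial if $\varepsilon>1/(48Vd)$.

Otherwise, let $\delta_j=2^{-j}$ and choose $J$ with $\varepsilon\le\delta_J<2\varepsilon$. Take $Q$ and $\eta$ from Lemma~\ref{lem:finest} with $\delta=\delta_J$. Let $p_j=C_1Hj$ with $C_1$ a large constant. For $1\le j\le J$, let $\lambda_j$ be the measure of Lemma~\ref{lem:local} for $(\delta_j,p_j)$, and put $\lambda_0=\lambda_1$.

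For $j\le J$, let $\calF_j$ be a $\delta_j/4$-net of $\calF$ for the measure $(\lambda_{j-1}+\lambda_j)/2$. Let $\calF_{J+1}$ be an $\eta/6$-net for $(\lambda_J+Q+P)/3$. Denote by $\pi_jf$ a nearest element of $\calF_j$ to $f$. By Definition~\ref{def:VC}, we can arrange that
\begin{equation}\label{eq:nets}
\log|\calF_j|\lesssim Vj\quad(j\le J),\qquad\log|\calF_{J+1}|\lesssim V(t+VdJ)\lesssim HJ.
\end{equation}
By Lemma~\ref{lem:finest}, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:rest}
\sup_{f\in\calF}|(P_n-P)(f-\pi_{J+1}f)|\le2\delta_J\le4\varepsilon.
\end{equation}

Let $j_0=\lceil C_2\log(2H)\rceil$, with $C_2$ so large that $\sum_{j\ge j_0}(Hj)^52^{-j/6}\lesssim1$. Note that $V^2d\,j_0\lesssim H$, because $Vd\log t\le Vd\log(Vd)+t$.

If $J<j_0$, then $\log|\calF_{J+1}|\lesssim H$. Theorem~\ref{thm:sum} and a union bound show that $|P_nf-Pf|\lesssim\varepsilon H(H+d)\lesssim\varepsilon H^2$ on $\calF_{J+1}$, with probability at least $1-e^{-t}$. Together with (\ref{eq:rest}), this proves the claim.

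If $J\ge j_0$, the same union bound applies to $\calF_{j_0}$. For $j_0\le j\le J$ we have $\lambda_j|\pi_{j+1}f-\pi_jf|\le\delta_j$. Apply Lemma~\ref{lem:local} to the positive and negative parts of these increments. The total failure probability is at most $\sum_j4|\calF_j||\calF_{j+1}|e^{-p_j}$, which is at most $e^{-t}$ by (\ref{eq:nets}) if $C_1$ is large. Outside this event,
$$
\sup_{f\in\calF}|(P_n-P)(\pi_{J+1}f-\pi_{j_0}f)|\lesssim\varepsilon\sum_{j\ge j_0}p_j^5\,2^{-j/6}\lesssim\varepsilon.
$$
Adding (\ref{eq:rest}) and the bound on $\calF_{j_0}$ completes the proof.
\end{proof}

By dominated convergence, the bound extends to pointwise limits of sequences in $\calF$. In particular, it applies to the class of all closed half-spaces of $\RR^d$, with $V\lesssim d$.

\section{Bounds of percentiles, median and $U$-statistics}\label{sec:app}
We keep the assumption that $X_1,\cdots,X_n$ are jointly log-concave. They are no longer standardized.

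\subsection{Percentiles of dependent random variables}
Let $d=1$, let $X^{(1)}\ge\cdots\ge X^{(n)}$ be the order statistics, and let $\bar F(x)=n^{-1}\sum_k\PP(X_k\le x)$.

\begin{corollary}\label{cor:perc}
For all $t\ge1$, with probability at least $1-e^{-t}$,
$$
\max_{1\le k\le n}\Big|\bar F\big(X^{(k)}\big)-\Big(1-\frac kn\Big)\Big|\le Ct^2\sqrt{\frac\Lambda n}.
$$
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:perc}]
Apply Theorem~\ref{thm:VC} to half-lines. The empirical distribution function exceeds $1-k/n$ at $X^{(k)}$, and its left limit there is at most $1-k/n$. The claim follows because $\bar F$ is continuous.
\end{proof}

\begin{remark}
We compare with earlier bounds for dependent variables. Under a logarithmic Sobolev inequality and a bound on the density of $\bar F$, \cite[Theorem 1.2]{BG} gives a Kolmogorov distance of order $(\log n/n)^{1/3}$. That result does not assume log-concavity. For isotropic log-concave vectors, \cite[Theorem 3]{Lat} bounds the probability that the $k$-th largest $|X_i|$ exceeds $u$ by $e^{-c\sqrt k\,u}$, provided $u\ge C\log(en/k)$. Expectations of order statistics are estimated up to constant factors in \cite{LS}. These last two results concern the size of a percentile, and do not locate it within $o(1)$ of the population quantile.
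\end{remark}

\subsection{Median of dependent random vectors}
The depth of a point of $\RR^d$ is the least number of observations in a closed half-space containing it. A Tukey median is a point of maximal depth \cite{DG}. For $d=1$, it is an ordinary sample median.

\begin{corollary}\label{cor:median}
Suppose that each $X_k$ has the same law as $-X_k$. Let $\sigma_k^2$ be the largest eigenvalue of $\Cov(X_k)$, ordered so that $\sigma_1\le\cdots\le\sigma_n$. There is a constant $C_d$, depending only on $d$, with the following property. If $t\ge1$ and $j=\lceil C_dt^2\sqrt{\Lambda n}\rceil<n$, then with probability at least $1-e^{-t}$, every Tukey median $M$ satisfies
$$
|M|\le\frac j{\sum_{k>j}\sigma_k^{-1}}.
$$
If also $\sigma_1\sum_{k=1}^n\sigma_k^{-1}\ge2j$, then the right side is at most $2j/\sum_{k=1}^n\sigma_k^{-1}$.
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:median}]
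By Theorem~\ref{thm:VC} with $C_d$ large, the count of every closed half-space is within $j/16$ of its mean, with probability at least $1-e^{-t}$. On this event, the origin has depth at least $n/2-j/16$.

Let $r=j/\sum_{k>j}\sigma_k^{-1}$. Then $\sum_k\min\{1,r/\sigma_k\}\ge j$: use the first $j$ terms if $r\ge\sigma_j$, and the other terms if $r<\sigma_j$. For a unit vector $u$, the density of $u\cdot X_k$ is even and unimodal, and $\PP(|u\cdot X_k|<2\sigma_k)\ge3/4$. Hence $\PP(0\le u\cdot X_k<r)\ge\frac3{16}\min\{1,r/\sigma_k\}$. On the same event, every half-space $\{x:u\cdot x\ge r\}$ therefore contains at most $n/2-j/8$ observations. So all points of norm at least $r$ have smaller depth than the origin.

The last claim follows from $\sum_{k\le j}\sigma_k^{-1}\le j/\sigma_1$.
\end{proof}

\begin{remark}
Corollary~\ref{cor:median} covers all centered Gaussian vectors with nonzero variances, the case asked about in \cite{Xia}. The harmonic mean bound persists at the price of a factor $\sqrt\Lambda$. The first example of Remark~\ref{rmk:sharp} shows that this factor cannot be removed. For independent real variables, bounds that discard about $\sqrt n$ of the smallest scales appear in \cite{DLLZ} and \cite{Lou}.
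\end{remark}

\subsection{$U$-statistics of uncorrelated random vectors}
\begin{corollary}\label{cor:U}
Suppose that $X_1,\cdots,X_n$ are uncorrelated. Let $m\le n$ and let $h:(\RR^d)^m\to[0,1]$ be measurable. Let $U$ be the average of $h(X_{k_1},\cdots,X_{k_m})$ over all tuples of distinct indices. Then $\|U-\EE U\|_p\lesssim p(p+md)\sqrt{m/n}$ for all $p\ge1$.
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:U}]
As in \cite{Hoe}, $U$ is the average, over all permutations of the indices, of the mean of $h$ over $\lfloor n/m\rfloor$ disjoint groups of $m$ observations. These groups are uncorrelated and jointly log-concave vectors in $\RR^{md}$. Apply Theorem~\ref{thm:sum} and Minkowski's inequality.
\end{proof}

\section{Discussion}
For jointly log-concave observations, the variance bound (\ref{eq:Lambda}) on linear statistics is enough to give the rate $\sqrt{\Lambda/n}$ for all bounded averages, uniformly over VC classes. Several quantitative questions are not settled by our arguments. For fixed $d$, the deviation in Theorem~\ref{thm:sum} grows like $t^2$, while Remark~\ref{rmk:sharp} only forces growth like $t$. The extra factor comes from the moments of the fields in Lemma~\ref{lem:field}. For $d\le n$, the worst-case standard deviation has a dimension factor between $\sqrt d$ and $d$. The dependence on $V$ in Theorem~\ref{thm:VC} is larger than the $\sqrt V$ of the independent case, and we have not tried to optimize it. It would also be useful to know whether Theorem~\ref{thm:VC} extends to all classes with a finite uniform entropy integral.

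\begin{thebibliography}{99}
\small
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. {\it Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. {\it Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BKL} P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.
\bibitem{BG} S. G. Bobkov and F. G\"otze. Concentration of empirical distribution functions with applications to non-i.i.d. models. {\it Bernoulli}, 16:1385--1414, 2010.
\bibitem{BGVV} S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou. {\it Geometry of Isotropic Convex Bodies}. American Mathematical Society, 2014.
\bibitem{DLLZ} L. Devroye, S. Lattanzi, G. Lugosi and N. Zhivotovskiy. On mean estimation for heteroscedastic random variables. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, 59:1--20, 2023.
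\bibitem{DG} D. L. Donoho and M. Gasko. Breakdown properties of location estimates based on halfspace depth and projected outlyingness. {\it Ann. Statist.}, 20:1803--1827, 1992.
\bibitem{GS} B. Gustafsson and M. Sakai. Properties of some balayage operators, with applications to quadrature domains and moving boundary problems. {\it Nonlinear Anal.}, 22:1221--1245, 1994.
\bibitem{Hau} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. {\it J. Combin. Theory Ser. A}, 69:217--232, 1995.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{Kla09} B. Klartag. A Berry--Esseen type inequality for convex bodies with an unconditional basis. {\it Probab. Theory Related Fields}, 145:1--33, 2009.
\bibitem{Kla23} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. {\it Ars Inveniendi Analytica}, Paper No. 4, 2023.
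\bibitem{Lat} R. Lata\l a. Order statistics and concentration of $\ell_r$ norms for log-concave vectors. {\it J. Funct. Anal.}, 261:681--696, 2011.
\bibitem{LS} R. Lata\l a and M. Strzelecka. Two-sided estimates for order statistics of log-concave random vectors. arXiv:1901.01587, 2019.
\bibitem{Lou} S. Louati. Performance of the empirical median for location estimation in heteroscedastic settings. arXiv:2501.16956, 2025.
\bibitem{OSS} Y. Ouyang, D. Spector and C. B. Stockdale. A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform. Preprint, 2026.
\bibitem{Ste} E. M. Stein. {\it Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press, 1970.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. {\it Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. {\it Theory Probab. Appl.}, 16:264--280, 1971.
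\bibitem{Xia} D. Xia. Non-asymptotic bounds for percentiles of independent non-identical random variables. arXiv:1808.07997, 2018.
\end{thebibliography}
\end{document}
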